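# The Trade-off Between High-Level and Low-Level Regret in Sparse Reward Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider goal-conditioned Hierarchical Reinforcement Learning (HRL) with a sparse reward and a known decomposition. Drappo et al. (2025) bound the high-level regret by the regret of a low-level learner plus a term that can grow linearly in the number of episodes $K$. We show that, in the worst case, a linear term is the price of the low-level guarantee. Let $D$ be the number of distinct low-level state-action pairs and let $F=pH_hK$, where $H_h$ is the high-level horizon and $p\le 1/4$ bounds the failure probability of optimal low-level policies. Under size conditions that include three sub-goals per low-level MDP and at most $H_h$ distinct low-level MDPs, every algorithm with worst-case expected high-level regret at most $R\in[D,\min\{F,K/4\}]$ has worst-case low-level regret $\Omega(F\sqrt{D/R})$. This holds even if one hierarchical policy is optimal at both levels and always reaches the goal. We match the bound up to a logarithmic factor once $R$ exceeds a threshold of order $\tilde O(\sqrt K)$. In particular, $\sqrt K$ low-level regret forces linear high-level regret, $\sqrt K$ high-level regret forces $K^{3/4}$ low-level regret, and the best common exponent is $2/3$.

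## 1 INTRODUCTION

This work concerns goal-based tasks that are solved by two cooperating learners. A high-level learner instructs sub-goals, and a low-level learner is rewarded for reaching them. The appeal of this design is that the lower level faces an ordinary Reinforcement Learning (RL) problem and can be handed to an ordinary regret minimiser.

Drappo et al. (2025) analyse an algorithm of this kind, GHRL. Their bound on the high-level regret has two terms. The first is the total low-level regret, which is $\tilde O(\sqrt K)$ with UCBVI (Azar et al., 2017). The second adds up, over all instructed sub-goals, the probability that the *optimal* low-level policy fails. In a stochastic environment this term is generally linear in $K$. It enters their analysis because GHRL does not plan beyond a failed sub-goal, so one may hope that a better planner would remove it.

Our main result (Theorem 4.1) shows that no planner can do so while the low-level guarantee is kept. Under the size conditions of that theorem, worst-case high-level and low-level regrets $R$ and $B$ that are below their trivial linear values must satisfy
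$$R\,B^2=\Omega(DF^2).$$
Here $D$ counts low-level state-action pairs and $F$ is the worst-case size of the linear term. The bound applies to all algorithms, including those whose two levels share all their information. In the hard instances, a single hierarchical policy has zero regret at both levels. The difficulty is that finding it requires trying low-level policies whose failures ruin the episode.

We then give an algorithm with one parameter that attains this curve up to logarithmic factors, for $R$ ranging from order $\sqrt K$ to order $K$ (Theorem 4.2 and Corollary 4.3). It enumerates low-level policies, but a polynomial-time variant covers part of the curve, including the $K^{2/3}$ point. Together, the results determine how far the linear term of Drappo et al. (2025) can be reduced (Section 5).

## 2 RELATED WORK

The guarantees we know for jointly learning both levels measure performance on the overall task. Wen et al. (2020) bound the Bayesian regret when sub-MDPs repeat. Drappo et al. (2023) use an Explore-then-Commit scheme. Drappo et al. (2024) obtain a $\sqrt K$ bound that involves concentrability coefficients. Robert et al. (2023) give a sample complexity lower bound that reflects the harder of the two levels, but not a conflict between them. Jonsson et al. (2026) prove PAC bounds assuming that low-level policies with nearly optimal values have nearly the same final-state distribution as optimal ones. Our hard instances violate this assumption, and our upper bound does not need it. It is classical that optimising each sub-task may be globally sub-optimal (Dietterich, 2000), but that loss is zero in our hard instances.

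The closest lower bound is due to Donahue et al. (2024). In Stackelberg bandit games with arbitrary utilities, they show that $T^{2/3}$ is the best common regret of the two players against relaxed fixed benchmarks. Their proof and ours use the mechanism of hard partial monitoring games, in which the only informative actions are expensive (Cesa-Bianchi et al., 2006). Simchi-Levi and Wang (2023) derive a related trade-off between regret and estimation error. For bandits with ranked objectives, Tekin and Turgay (2018) optimise the secondary objective among arms that are plausibly optimal for the primary one, an idea we reuse. Hüyük and Tekin (2019) obtain a $T^{2/3}$ upper bound in that setting. In our problem, both objectives are reaching probabilities in one MDP, they have a common optimiser, and the low-level benchmark moves with the instruction. We determine the trade-off curve together with its dependence on the size of the MDPs, the horizons and the failure probability.

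## 3 PROBLEM SETTING

We first recall the model of Drappo et al. (2025) (Sec. 3.1) and define the two regrets (Sec. 3.2). We then illustrate the conflict between them (Sec. 3.3).

### 3.1 Hierarchical MDP

**Low-level MDPs.** There are at most $L$ low-level MDPs, each with $A$ actions. The $i$-th has a set $\mathcal S_i$ of at most $S$ states and a non-empty set $\mathcal E_i$ of at most $E$ absorbing sub-goals. Its transition kernel on $\mathcal S_i\cup\mathcal E_i$ is time-homogeneous. We write $D=LSA$ and $S^+=S+E$.

**High-level MDP.** There are finitely many high-level states. Some are terminal, including the goal $g$, and episodes begin in a non-terminal state $x_1$. Each non-terminal state $x$ has a low-level MDP $\phi(x)$ and an entry state $\rho(x)$.

In a *call* at $x$, the learner instructs a sub-goal $e\in\mathcal E_{\phi(x)}$. It then acts from $\rho(x)$ until it reaches some sub-goal or has taken $H_l$ actions. If the last low-level state is $y$, the next high-level state is $\psi(x,y)$. The call *fails* if $y\neq e$. An episode ends in a terminal state or after $H_h$ calls. It is *won* if it ends in $g$, and *lost* otherwise. Only the kernels are unknown.

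Compared with Drappo et al. (2025), we include the entry state in the high-level state and let horizons count decisions. We also let the known map $\psi$ specify what follows a time-out. Time-outs never occur in our lower bound.

### 3.2 Learning in a Hierarchical MDP

A low-level policy maps a state and a step to an action. For a given low-level MDP and sub-goal, let $f^*_h(y)$ be the least failure probability from $y$ after $h$ actions. A policy is *optimal* if it attains $f^*$ at every state and step. We write $p^*(x,e)=f_0^*(\rho(x))$.

Let $V^*$ be the largest probability of winning when each call uses a policy that is optimal for its sub-goal, with ties broken in the most favourable way. An instance is *lossless* if no behaviour at all wins with probability above $V^*$. Drappo et al. (2025) identify the optimal low-level policy with the low-level part of the best policy pair. On our hard instances these two readings give the same benchmark.

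**Regret.** Over $K$ episodes, define
$$R^h=KV^*-\mathbb E[\text{episodes won}],\qquad R^l=\mathbb E\sum_{\text{calls}}\big(\mathbb I\{y\ne e\}-p^*(x,e)\big),\qquad \Delta=\mathbb E\sum_{\text{calls}}p^*(x,e).$$
The quantities $R^l$ and $\Delta$ correspond to the two terms in Theorem 4.1 of Drappo et al. (2025). Their linear term has an extra factor $2$ and a maximum over entry states. They count calls only up to the first failure of an episode, a convention treated in Remark A.1.

**The class $\mathfrak M$.** Fix the size parameters and $p>0$. The class $\mathfrak M$ consists of the instances such that:

1. $p^*(x,e)\le p$ for all $x$ and $e$;
2. some sequence of at most $H_h$ successful calls leads from $x_1$ to $g$.

Let $F=pH_hK$. On $\mathfrak M$ we have $\Delta\le F$, and a union bound gives $K(1-V^*)\le\min\{F,K\}$.

### 3.3 A Simple Example

Consider a room with one state and three sub-goals. The doors $e_+$ and $e_-$ both lead to the goal, while $\dagger$ is a trap. One action enters the trap. The other four depend on an unknown sign $\sigma\in\{\pm1\}$:

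| Action | $e_+$ | $e_-$ | $\dagger$ |
|---|---|---|---|
| safe$_+$ | $1-p$ | $p$ | $0$ |
| safe$_-$ | $p$ | $1-p$ | $0$ |
| risky$_+$ | $1-p+\sigma\varepsilon$ | $0$ | $p-\sigma\varepsilon$ |
| risky$_-$ | $0$ | $1-p-\sigma\varepsilon$ | $p+\sigma\varepsilon$ |

The optimal action is risky for $e_\sigma$ and safe for $e_{-\sigma}$. Instructing $e_{-\sigma}$ and playing its safe action therefore has zero regret at both levels. However, safe actions reveal nothing about $\sigma$. Learning it takes about $p/\varepsilon^2$ risky actions, which lose about $p^2/\varepsilon^2$ episodes. Not learning it costs order $\varepsilon$ low-level regret per call.

In a bandit whose two objectives share an optimal arm, maximising their sum gives $\sqrt K$ regret for both. That argument fails here, because the low-level benchmark $p^*(x,e)$ is unknown and depends on the instruction.

## 4 MAIN RESULT

We first state the lower bound. We then describe the matching algorithm and conclude with two corollaries.

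**Theorem 4.1.** *Assume that*
$$0<p\le \tfrac14,\quad A\ge2,\quad SA\ge16,\quad E\ge3,\quad L\le H_h,\quad H_l\ge1+\log_2S. \tag{1}$$
*For every $0<R\le K/4$ there is a finite family of lossless instances in $\mathfrak M$, all with $V^*=1$, with the following property. Any learner with $R^h\le R$ on the whole family has, on some member,*
$$R^l\ \ge\ \frac{F}{5000}\,\min\Bigg\{1,\sqrt{\frac{D}{\min\{R,F\}}}\Bigg\}.$$

The learner may be randomised, may use the whole history at both levels, and may abandon an episode between calls. The instances are corridors of repeated rooms. Each room type enlarges the example of Sec. 3.3 by hiding at most one superior risky action among order $SA$ others. The proof is in Appendix A.

The algorithm plans optimistically over the low-level policies that could still be optimal for their sub-goal. With probability $\gamma$, it instead spends a call on learning how well the instructed sub-goal can be solved.

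**Estimates.** Let $T=KH_hH_l$, $\iota=\log(5DS^+T^2)$, $\ell=1+\lfloor\log_2T\rfloor$ and $\Lambda=\iota\ell$. We index low-level state-action pairs by $j=(i,s,a)$ and pool their samples over sub-goals and high-level states. At the start of each call, $n_j$ is set to the largest power of two not exceeding the number of samples of $j$, or to $0$ if there are none. Let $\hat P_j$ be the empirical distribution of the first $n_j$ samples. With $u_j=\iota/n_j$, define a set of distributions and a bonus:
$$\mathcal P_j=\Big\{Q:\ \big|\sqrt{Q(y)}-\sqrt{\hat P_j(y)}\big|\le\sqrt{u_j}\ \ \forall y\Big\},\qquad b_j(f)=\max\Big\{3\sqrt{u_j\operatorname{Var}_{\hat P_j}(f)},\,9u_j\Big\}.$$
If $n_j=0$, then $\mathcal P_j$ contains all distributions. Let $\mathcal P=\prod_j\mathcal P_j$. The form of the bonus is due to Zhang et al. (2021).

**Low level.** In the spirit of Dann et al. (2019), we evaluate each policy $\pi$ from both sides. For a sub-goal $e$, the functions $\underline f^\pi_h$ and $\overline f^\pi_h$ equal $\mathbb I\{y\ne e\}$ at all sub-goals and at $h=H_l$. Otherwise, with $j=(i,s,\pi_h(s))$,
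$$\underline f^\pi_h(s)=\max\{0,\hat P_j\underline f^\pi_{h+1}-b_j(\underline f^\pi_{h+1})\},\qquad \overline f^\pi_h(s)=\min\{1,\hat P_j\overline f^\pi_{h+1}+b_j(\overline f^\pi_{h+1})\}.$$
If $n_j=0$, these values are $0$ and $1$. The plausibly optimal policies are
$$\Pi(x,e)=\{\pi:\underline f_0^\pi(\rho(x))\le\bar p(x,e)\},\qquad\text{where}\quad \bar p(x,e)=\min_\pi\overline f_0^\pi(\rho(x)).$$
This set is non-empty because $\underline f^\pi\le\overline f^\pi$.

**High level.** Let $\underline U_t(x)=\mathbb I\{x\ne g\}$ if $x$ is terminal or $t=H_h+1$. Otherwise let
$$\underline U_t(x)=\min_{e}\ \min_{\pi\in\Pi(x,e)}\ \min_{Q\in\mathcal P}\ \mathbb E^{\pi,Q}\big[\underline U_{t+1}(\psi(x,y))\big], \tag{2}$$
where $y$ is the last state of a call that runs $\pi$ under the kernel $Q$.

> **Algorithm 1** Certified Goal-conditioned HRL
>
> **Input:** $K$ and $\gamma\in(0,1/2]$. For each call, at high-level step $t$ in state $x$:
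> 1. Update the estimates and compute $\underline U$.
> 2. Let $(e,\pi)$ attain the minimum in Eq. (2).
> 3. Let $\nu$ minimise $\underline f^\nu_0(\rho(x))$ for the sub-goal $e$.
> 4. Instruct $e$. Run $\nu$ with probability $\gamma$, and $\pi$ otherwise.

Unlike GHRL, this algorithm may use a different low-level policy in each call, and its lower level is not a black box.

**Theorem 4.2.** *There is a universal constant $C\ge1$ such that, for every hierarchical MDP of Sec. 3.1, lossless or not, and every $\gamma\in(0,1/2]$, Algorithm 1 satisfies*
$$R^h\le C\Big(\gamma\Delta+\sqrt{\Lambda S^+DK(1-V^*)}+\Lambda S^+D\Big),\qquad R^l\le C\Bigg(\sqrt{\frac{\Lambda D\Delta}{\gamma}}+\frac{\Lambda S^+D}{\gamma}\Bigg).$$

The linear term is thus multiplied by $\gamma$, at the cost of a factor $\gamma^{-1/2}$ in the leading low-level term. The number of high-level states does not appear. The proof is in Appendix D. Remark D.1 gives a polynomial-time variant with the same guarantees when $\gamma\le1/S^+$.

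Let $\mathsf B(R)$ be the infimum of the worst-case $R^l$ on $\mathfrak M$ over all learners whose worst-case $R^h$ on $\mathfrak M$ is at most $R$.

**Corollary 4.3.** *Assume (1), and let $R_0=\sqrt{S^+D\min\{F,K\}}+(S^+)^2D$. If $3C\Lambda R_0\le R\le\min\{F,K/4\}$, then*
$$\frac{F}{5000}\sqrt{\frac DR}\ \le\ \mathsf B(R)\ \le\ C'\sqrt\Lambda\,F\sqrt{\frac DR}$$
*for a universal constant $C'$. The same holds if $\mathfrak M$ is restricted to its lossless instances.*

**Corollary 4.4.** *Assume (1) and let $0<B<F/5000$. If a learner has $R^l\le B$ on all lossless instances of $\mathfrak M$, then its worst-case $R^h$ on them is at least $\min\{K/4,\ DF^2/(5000B)^2\}$.*

## 5 DISCUSSION

Throughout this section we assume (1), fix the other parameters and take $K$ large.

**How small can the linear term be?** With $A_h$ sub-goals in total, Corollary 4.2 of Drappo et al. (2025) rests on the low-level bound $B_0=\sqrt{AA_hS^+H_lH_hK}$, up to logarithms. Its linear term can be of order $pH_hK$. With three sub-goals per low-level MDP, $B_0$ is of order $\sqrt{DH_lH_hK}$. By Corollary 4.4, any learner with $R^l=O(B_0)$ has worst-case regret
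$$R^h=\Omega\big(\min\{K,\ p^2H_hK/H_l\}\big).$$
Conversely, Theorem 4.2 with $\gamma=p/H_l$ gives $R^l=\tilde O(B_0)$ and $R^h=O(p^2H_hK/H_l)$. Hence the linear term can be multiplied by $p/H_l$ while the low-level bound is kept. Up to logarithms and the trivial cap $K$, it cannot be reduced further. If we require the smaller rate $R^l=O(\sqrt{DF})$, the full order $\min\{F,K\}$ is necessary. Remark A.2 shows that linear regret already occurs on one instance that does not depend on $K$.

**Comparison with monolithic approaches.** Drappo et al. (2025, Eq. 10) treat the linear term as negligible when comparing GHRL with monolithic RL. Their ratio omits the square roots in the two bounds being compared. Once these are restored, the linear term dominates for large $K$. Corollary 4.4 shows that a sharper analysis cannot avoid this. A low-level guarantee $O(K^\beta)$ with $1/2\le\beta<1$ forces worst-case high-level regret $\Omega(K^{2-2\beta})$. For $\beta<3/4$, this eventually exceeds the $\tilde O(\sqrt K)$ regret of monolithic UCBVI, however often the rooms repeat. The threshold is sharp, since $\gamma=K^{-1/2}$ gives $R^h=\tilde O(\sqrt K)$ and $R^l=\tilde O(K^{3/4})$.

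**The best common rate.** The choice $\gamma=(D/F)^{1/3}$ and Corollary 4.4 give
$$\inf_{\text{learners}}\ \sup_{\mathfrak M}\ \max\{R^h,R^l\}=\tilde\Theta\big(D^{1/3}(pH_hK)^{2/3}\big).$$
The exponent $2/3$ is usually seen as a weakness of Explore-then-Commit methods. It is optimal when both levels are evaluated.

## 6 CONCLUSION

We have shown that the two regrets of a goal-conditioned hierarchy cannot both be of order $\sqrt K$ in the worst case, even when the hierarchy loses nothing. Under (1), their trade-off is $R^h(R^l)^2=\tilde\Theta(DF^2)$ over the range of Corollary 4.3. Our bounds hold in expectation. We leave open the dependence on $L$ when $L>H_h$, the curve below the threshold of Corollary 4.3, and a matching polynomial-time algorithm for $\gamma>1/S^+$.

## A PROOF OF THEOREM 4.1

**The corridor.** Let $r=\lfloor H_h/L\rfloor$ and $N=rK$, so that $H_hK/2\le LN\le H_hK$. The high-level MDP is a corridor of $Lr$ rooms, with $r$ rooms of each type $i\in[L]$. Each room has sub-goals $e_+,e_-,\dagger$. Both $e_+$ and $e_-$ lead to the next room, or to $g$ from the last room. The sub-goal $\dagger$ leads to a terminal trap.

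**The rooms.** Using a standard device (see Domingues et al., 2021), each room is a deterministic binary tree entered at its root. It has $\lceil S/2\rceil$ leaves, at most $S$ nodes, and depth at most $\log_2S$. At an inner node, the first action goes left and all others go right. A leaf-action pair is called an *arm* and leads directly to a sub-goal. Every call therefore pulls exactly one arm.

Let $m=\lfloor(\lceil S/2\rceil A-3)/2\rfloor$. Then $m\ge SA/4-2\ge SA/8\ge2$. Put $R'=\min\{R,F\}$ and
$$\varepsilon=p\min\Big\{\tfrac12,\ \tfrac1{54}\sqrt{Lm/R'}\Big\}.$$
The arms are as follows.

- For each sign $\sigma$, one *safe* arm reaches $e_\sigma$ with probability $1-p$ and $e_{-\sigma}$ otherwise.
- For each $z=(\sigma,k)\in\mathcal Z=\{\pm\}\times[m]$, one *risky* arm reaches $e_\sigma$ with probability $1-q_z$ and $\dagger$ otherwise.
- The remaining arms, of which there is at least one, are *trap* arms and always reach $\dagger$.

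An instance is indexed by $\theta\in(\{0\}\cup\mathcal Z)^L$. In rooms of type $i$, we set $q_z=p-\varepsilon$ if $z=\theta_i$ and $q_z=p+\varepsilon$ otherwise.

Each instance belongs to $\mathfrak M$. In each room, for at least one sign $\sigma$, all risky arms towards $e_\sigma$ have $q_z=p+\varepsilon$. The safe arm is then the unique optimal arm for $e_\sigma$, and instructing such sub-goals wins surely. Hence $V^*=1$, the instance is lossless, and $R^h$ is the expected number of lost episodes.

Draw the coordinates $\theta_i$ independently, equal to $0$ with probability $1/2$ and uniform on $\mathcal Z$ otherwise. Let $\mathbb P_i^z$ be the law of the interaction given $\theta_i=z$, with expectation $\mathbb E_i^z$.

**Step 1: the learner gathers little information.** Let $n_{i,z}$ count the pulls of risky arm $z$ in type $i$, and let $n_i=\sum_zn_{i,z}$. Each such pull ends the episode in the trap with probability at least $p/2$. Thus $\mathbb E_\theta\sum_in_i\le2R/p$ for every $\theta$. Since $\theta_i=0$ has probability $1/2$, and since $n_i\le N$,
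$$\sum_i\mathbb E_i^0[n_i]\le\min\{4R/p,\ LN\}\le4R'/p. \tag{3}$$
The Bernoulli divergence satisfies
$$\operatorname{kl}(p+\varepsilon,p-\varepsilon)\le\frac{4\varepsilon^2}{(p-\varepsilon)(1-p+\varepsilon)}\le\frac{11\varepsilon^2}p.$$
Apply the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1) with the other coordinates of $\theta$ fixed. Averaging over them by joint convexity gives $\operatorname{KL}(\mathbb P_i^0,\mathbb P_i^z)\le11\varepsilon^2\,\mathbb E_i^0[n_{i,z}]/p$. Pinsker's inequality, Jensen's inequality and Eq. (3) now yield
$$\frac1{2mL}\sum_{i,z}\operatorname{TV}(\mathbb P_i^0,\mathbb P_i^z)\le\sqrt{\frac{11\varepsilon^2R'}{p^2mL}}\le\frac{\sqrt{11}}{54}\le\frac1{16}. \tag{4}$$

**Step 2: many calls are sub-optimal.** A call is *bad for* $z=(\sigma,k)$ if one of the following holds:

- it instructs $e_\sigma$ and pulls an arm other than $z$;
- it instructs $\dagger$ and pulls an arm that is not a trap arm.

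Let $X_{i,z}\in[0,N]$ count the calls in type $i$ that are bad for $z$. If $\theta_i=z$, the failure probability of the arm pulled in such a call exceeds $p^*$ by at least $\varepsilon$. For any other call the excess is non-negative.

A won episode contains $r$ calls of each type, none of which pulls a trap arm. Each of them is bad for at least $m-1$ of the $2m$ values of $z$, hence for at least a quarter of them. On every instance, at least $3K/4$ episodes are won in expectation. Therefore
$$\frac1{2mL}\sum_{i,z}\mathbb E_i^z[X_{i,z}]\ \ge\ \frac1{2mL}\sum_{i,z}\mathbb E_i^0[X_{i,z}]-\frac N{16}\ \ge\ \frac{3N}{16}-\frac N{16}=\frac N8,$$
where the first inequality uses Eq. (4).

The average of $R^l$ over $\theta$ is consequently at least
$$\frac{\varepsilon}{4m}\sum_{i,z}\mathbb E_i^z[X_{i,z}]\ \ge\ \frac{\varepsilon LN}{16}\ \ge\ \frac{\varepsilon H_hK}{32}.$$
The theorem follows from $Lm\ge D/8$ and $32\cdot54\sqrt8<5000$. ∎

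**Remark A.1 (counting up to the first failure).** If $\max\{R,F\}\le K/12$, the theorem also holds when $R^l$ counts only the calls up to and including the first failure of each episode. We may assume that this $R^l$ is at most $F$ on the whole family, as otherwise there is nothing to prove. The expected number of episodes containing a failure is then at most $2F$. Hence at least $K-R-2F\ge3K/4$ episodes are won without a failure, in expectation. Step 2 applies to these episodes, with $X_{i,z}$ restricted to counted calls.

**Remark A.2 (a fixed instance).** Take $L=1$ and replace $q_z=p+\varepsilon$ by $q_z=p$. The safe arms used above remain optimal, though not uniquely, so the instances remain lossless. Both steps still hold, and they need $R^h\le R$ only at $\theta=0$. That instance depends on neither $K$ nor $R$. Thus a learner with $R^l=O(\sqrt K)$ uniformly over lossless instances has $R^h=\Omega(K)$ on this single instance.

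## B USEFUL DEFINITIONS

We turn to the upper bound. At a pair $j$ we abbreviate $n=n_j$, $u=u_j$, $b=b_j$ and $\hat P=\hat P_j$. We write $P$ for the true distribution and $\mathbb V$ for variance under $P$. Given the history before a call, $\mathbb E^\pi$ denotes expectation when the call is run with $\pi$. Its failure probability is $p^\pi$, and $p^*=p^*(x,e)$.

**The good event.** The estimates are *good* if, for every $j$ with $n_j\ge1$,
$$P\in\mathcal P_j\qquad\text{and}\qquad|(\hat P-P)f_h^*|\le b(f_h^*)\ \text{ for all sub-goals and all }1\le h\le H_l. \tag{5}$$
We use two standard facts about $n$ i.i.d. samples.

- By the Chernoff bound, $\operatorname{kl}(\hat P(y),P(y))\le u$ with probability at least $1-2e^{-\iota}$. Moreover, $\operatorname{kl}(q,q')\ge(\sqrt q-\sqrt{q'})^2$.
- For a fixed $[0,1]$-valued $f$, with probability at least $1-3e^{-\iota}$ we have $|(\hat P-P)f|\le\sqrt{2u\operatorname{Var}_{\hat P}(f)}+3u$ (Audibert et al., 2009, Theorem 1). This is at most $b(f)$.

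By a union bound, the estimates are good at all calls except with probability at most $5DS^+H_l\ell e^{-\iota}\le1/(KH_h)$. The expected number of calls that start with estimates that are not good is therefore at most $1$. Whether the current estimates are good is determined by the history.

**The uncertainty of a call.** A step at pair $j$ is *fresh* if fewer than $2n_j$ samples of $j$ precede it. In particular, this requires $n_j\ge1$. For each call, define
$$\Omega=\sum_{\text{steps before the first non-fresh step}}\frac1{n_j}\ +\ \mathbb I\{\text{some step is not fresh}\}.$$
For a given $j$ and power of two $n$, at most $n$ fresh steps have $n_j=n$. A call contains a non-fresh step, or causes a change of estimates, only if some sample count reaches a power of two during it. This happens at most $D\ell$ times. Hence $\sum_{\text{calls}}\Omega\le2D\ell$. The conditional mean of $\Omega$ is $\gamma\,\mathbb E^\nu\Omega+(1-\gamma)\mathbb E^\pi\Omega$, so
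$$\mathbb E\sum_{\text{calls}}\mathbb E^\nu\Omega\le\frac{2D\ell}\gamma,\qquad\mathbb E\sum_{\text{calls}}\mathbb E^\pi\Omega\le4D\ell. \tag{6}$$

**Lemma B.1.** *Let $Z_h$ be determined by the trajectory of a call up to and including the action at step $h$, and let $Z_{\rm end}$ be its value when the call ends. Suppose that all values lie in an interval of length $\kappa$, and that $Z_h\le\mathbb E^\pi[Z_{h+1}\mid\text{past}]+\kappa/n_j$ at every fresh step. Then $\mathbb E^\pi Z_0\le\mathbb E^\pi Z_{\rm end}+\kappa\,\mathbb E^\pi\Omega$.*

*Proof.* Let $\tau$ be the first non-fresh step, or the end of the call if there is none. Summing the hypothesis gives $\mathbb E^\pi Z_0\le\mathbb E^\pi[Z_\tau+\kappa\sum_{h<\tau}1/n_{j_h}]$. Finally, $Z_\tau\le Z_{\rm end}+\kappa\,\mathbb I\{\text{some step is not fresh}\}$. ∎

We also need a comparison inequality. Suppose that $|\sqrt{Q(y)}-\sqrt{P(y)}|\le c\sqrt u$ for all $y$, so that $|Q(y)-P(y)|\le2c\sqrt{P(y)u}+c^2u$. Let $w$ take values in an interval of length $\lambda$. Centring $w$ at $Pw$ and applying Cauchy–Schwarz gives
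$$|(Q-P)w|\le2c\sqrt{S^+u\,\mathbb V(w)}+c^2\lambda S^+u. \tag{7}$$

## C OPTIMISM

Throughout this section the estimates are assumed to be good.

**Lemma C.1.** *Every policy has $\overline f^\pi\ge f^*$, and every optimal policy has $\underline f^\pi\le f^*$. Moreover, $\underline U_1(x_1)\le1-V^*$.*

*Proof.* As observed by Zhang et al. (2021), the maps $f\mapsto\hat Pf\pm b(f)$ are non-decreasing on $[0,1]$-valued functions. Indeed, $b$ is continuous, and it is constant where $\operatorname{Var}_{\hat P}(f)\le9u$. Elsewhere,
$$\Big|\frac{\partial b}{\partial f(y)}\Big|=\frac{3\sqrt u\,\hat P(y)\,|f(y)-\hat Pf|}{\sqrt{\operatorname{Var}_{\hat P}(f)}}\le\hat P(y).$$
The first two claims follow by backward induction from this monotonicity and Eq. (5), since $Pf^*_{h+1}\ge f_h^*(s)$, with equality at optimal actions.

Thus $\bar p\ge p^*$, and $\Pi(x,e)$ contains every optimal policy. The true kernel also lies in $\mathcal P$. Restricting Eq. (2) to these choices gives the dynamic programme for $1-V^*$, so the last claim follows by backward induction on $t$. ∎

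The next lemma controls the evaluation error of *every* policy, although Eq. (5) controls only $f^*$ sharply. The remaining error is charged to the policy's own sub-optimality. This is what keeps $S^+$ out of the leading term of $R^l$.

For $\alpha\in(0,1/6]$, define
$$\Gamma=60(S^++1/\alpha)\iota,\qquad\chi^\pi=\tfrac32\big(\alpha p^*+\Gamma\,\mathbb E^\pi\Omega\big).$$

**Lemma C.2.** *For every policy $\pi$ and each $f\in\{\underline f^\pi,\overline f^\pi\}$,*
$$|f_0(\rho(x))-p^\pi|\le\tfrac34(p^\pi-p^*)+\chi^\pi.$$

*Proof.* Consider a fresh step $h$ in state $s$. Put $d=f-f^*$, $\epsilon=|f_h(s)-Pf_{h+1}|$ and $\delta=Pf^*_{h+1}-f^*_h(s)\ge0$.

Since $\hat P(y)\le2P(y)+2u$, every $[0,1]$-valued $w$ has $\operatorname{Var}_{\hat P}(w)\le2\mathbb V(w)+2S^+u$. As $S^+\ge2$, this gives $b(w)\le3\sqrt{2u\mathbb V(w)}+8S^+u$. Therefore
$$\epsilon\le|(\hat P-P)f^*_{h+1}|+|(\hat P-P)d_{h+1}|+b(f_{h+1}) \tag{8}$$
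$$\le6\sqrt{2u\mathbb V(f^*_{h+1})}+5\sqrt{S^+u\mathbb V(d_{h+1})}+18S^+u \tag{9}$$
$$\le\alpha\mathbb V(f^*_{h+1})+\tfrac16\mathbb V(d_{h+1})+\Gamma/n. \tag{10}$$
Eq. (8) holds because clipping to $[0,1]$ cannot increase the distance to $Pf_{h+1}$. Eq. (9) uses Eq. (5), Eq. (7) with $c=1$ and $\lambda=2$, the bound on $b$, and $\sqrt{\mathbb V(f)}\le\sqrt{\mathbb V(f^*)}+\sqrt{\mathbb V(d)}$. Eq. (10) is the AM–GM inequality.

We have $|d|\le1$ and $|d_h(s)-Pd_{h+1}|\le\epsilon+\delta$. Hence
$$\mathbb V(d_{h+1})\le P(d_{h+1}^2)-d_h(s)^2+2(\epsilon+\delta),\qquad\mathbb V(f^*_{h+1})\le P\big((f^*_{h+1})^2\big)-f_h^*(s)^2.$$
Substituting in Eq. (10) and solving for $\epsilon$ gives
$$\epsilon\le\tfrac14\big[P(d_{h+1}^2)-d_h(s)^2\big]+\tfrac12\delta+\tfrac{3\alpha}2\big[P\big((f^*_{h+1})^2\big)-f_h^*(s)^2\big]+\tfrac{3\Gamma}{2n}.$$
For either sign, the function $J=\pm f+\frac14d^2+\frac12f^*+\frac{3\alpha}2(f^*)^2$ thus satisfies $J_h(s)\le PJ_{h+1}+3\Gamma/(2n)$. Its values lie in an interval of length $2\le 3\Gamma/2$. When the call ends, $d=0$ and $f=f^*=\mathbb I\{y\ne e\}$. Lemma B.1 then gives
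$$\pm\big(f_0(\rho(x))-p^\pi\big)\le\tfrac12(p^\pi-p^*)+\tfrac{3\alpha}2p^\pi+\tfrac32\Gamma\,\mathbb E^\pi\Omega.$$
To conclude, write $p^\pi=p^*+(p^\pi-p^*)$ and use $\alpha\le1/6$. ∎

**Lemma C.3.** *The policies $\nu$ and $\pi$ chosen by Algorithm 1 satisfy*
$$p^\nu-p^*\le4\chi^\nu,\qquad\bar p-p^*\le8\chi^\nu,\qquad p^\pi-p^*\le32\chi^\nu+4\chi^\pi.$$

*Proof.* By Lemma C.1, $\underline f_0^\nu(\rho(x))\le p^*$. Lemma C.2 then gives $p^\nu-p^*\le\frac34(p^\nu-p^*)+\chi^\nu$, which is the first claim. Next,
$$\bar p-p^*\le\overline f^\nu_0(\rho(x))-p^*\le\tfrac74(p^\nu-p^*)+\chi^\nu\le8\chi^\nu.$$
Finally, $\underline f_0^\pi(\rho(x))\le\bar p$, so $p^\pi-p^*\le8\chi^\nu+\frac34(p^\pi-p^*)+\chi^\pi$. ∎

The last lemma compares the planned outcome of a call with the true one. For $\eta\in(0,1/2]$, let $\Psi(z)=z-\eta z^2$. On $[0,1]$ this function is concave, non-decreasing and $1$-Lipschitz.

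**Lemma C.4.** *Let $\pi$ be a Markov policy, possibly randomised, and let $Q=(Q_h)$ with each $Q_h\in\mathcal P$. For every $[0,1]$-valued function $w$ of the last state,*
$$\mathbb E^\pi\Psi(w(y))\le\Psi\big(\mathbb E^{\pi,Q}w(y)\big)+\frac{6S^+\iota}\eta\,\mathbb E^\pi\Omega.$$

*Proof.* Let $w_h(s)$ and $q_h(s,a)$ be the state and state-action values of $w(y)$ under $(\pi,Q)$. At a fresh step, Eq. (7) with $c=2$ and $\lambda=1$ and the AM–GM inequality give
$$Pw_{h+1}\le q_h(s,a)+\eta\mathbb V(w_{h+1})+6S^+u/\eta.$$
Consequently,
$$P\Psi(w_{h+1})=\Psi(Pw_{h+1})-\eta\mathbb V(w_{h+1})\le\Psi(q_h(s,a))+6S^+u/\eta.$$
By concavity, the average of $\Psi(q_h(s,a))$ over the action is at most $\Psi(w_h(s))$ at every step. The claim follows from Lemma B.1 with $Z_h=-\Psi(q_h(s_h,a_h))$ and $Z_{\rm end}=-\Psi(w(y))$. ∎

## D PROOF OF THEOREM 4.2 AND THE COROLLARIES

*Proof of Theorem 4.2.* The parameters $\alpha$ and $\eta$ appear only in the analysis. Eq. (6) and $\gamma\le1/2$ give
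$$\mathbb E\sum_{\text{calls}}(32\chi^\nu+4\chi^\pi)\le54\alpha\Delta+108\,\Gamma D\ell/\gamma. \tag{11}$$

**Low-level regret.** By Lemma C.3, $R^l$ is at most the right-hand side of Eq. (11), plus $1$ for calls whose estimates are not good. Choosing $\alpha=\min\{1/6,\sqrt{\Lambda D/(\gamma\Delta)}\}$ proves the bound on $R^l$.

**High-level regret.** Consider a call with good estimates, and let $x'$ be the next high-level state. The laws of $y$ under $\pi$ and $\nu$ give mass $1-p^\pi$ and $1-p^\nu$ to the same point $e$. Their total variation distance is therefore at most $\max\{p^\pi,p^\nu\}$. Lemma C.4 with $w=\underline U_{t+1}(\psi(x,\cdot))$, together with Lemma C.3, gives
$$\mathbb E\big[\Psi(\underline U_{t+1}(x'))\mid\text{history}\big]\le\Psi(\underline U_t(x))+\frac{6S^+\iota}\eta\mathbb E^\pi\Omega+\gamma\big(p^*+32\chi^\nu+4\chi^\pi\big). \tag{12}$$
If the estimates are not good, Eq. (12) holds after adding $1$ to its right-hand side.

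We now sum Eq. (12) over all calls. Within an episode the terms in $\Psi$ telescope, except when the estimates change. This happens at most $D\ell$ times in total and costs at most $1$ each time. The last term of an episode equals $(1-\eta)\mathbb I\{\text{lost}\}$. By Lemma C.1, the first is at most $1-V^*$ when the estimates are good.

Write $K_0=K(1-V^*)$. Using Eq. (6), and Eq. (11) with $\alpha=1/6$, we obtain
$$(1-\eta)\,\mathbb E[\text{episodes lost}]\le K_0+10\gamma\Delta+O(\Lambda S^+D/\eta).$$
Since $R^h=\mathbb E[\text{episodes lost}]-K_0$ and $1/(1-\eta)\le1+2\eta$,
$$R^h\le2\eta K_0+20\gamma\Delta+O(\Lambda S^+D/\eta).$$
Choosing $\eta=\min\{1/2,\sqrt{\Lambda S^+D/K_0}\}$ completes the proof. ∎

*Proof of Corollary 4.3.* Since $D\le R\le F$, the lower bound is Theorem 4.1. For the upper bound, take $\gamma=R/(3CF)\le1/3$. Theorem 4.2 gives $R^h\le R/3+C\Lambda R_0\le R$ and
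$$R^l=O\big(F\sqrt{\Lambda D/R}+F\Lambda S^+D/R\big).$$
The second term is at most the first because $R\ge\Lambda(S^+)^2D$. ∎

*Proof of Corollary 4.4.* Suppose that some $R\in(0,K/4]$ bounds the learner's high-level regret on all lossless instances of $\mathfrak M$. Since $B<F/5000$, the outer minimum in Theorem 4.1 cannot equal $1$. Hence $B\ge(F/5000)\sqrt{D/R}$, that is, $R\ge DF^2/(5000B)^2$. ∎

**Remark D.1 (a polynomial-time variant).** By the monotonicity in Lemma C.1, both $\nu$ and $\bar p$ can be computed by backward induction. In Eq. (2), allow randomised policies and step-dependent kernels, and replace the constraint $\pi\in\Pi(x,e)$ by $\mathbb P^{\pi,Q}(y\ne e)\le\bar p(x,e)$. Each $\mathcal P_j$ is a box intersected with the simplex. For each $(t,x,e)$, the minimisation is therefore a linear programme in the occupancy measure of $(h,s,a,s')$, as in Efroni et al. (2020). It is feasible, because the policy that attains $\bar p$ meets the constraint under $\hat P$.

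With good estimates, optimal policies under the true kernel are feasible, so Lemma C.1 still holds. Lemma C.4 with $w=\mathbb I\{\cdot\ne e\}$ replaces the last bound of Lemma C.3 by
$$p^\pi-p^*\le2\eta'p^*+16\chi^\nu+\frac{12S^+\iota}{\eta'}\,\mathbb E^\pi\Omega\qquad\text{for every }\eta'\in(0,1/2].$$
Taking $\eta'=1/2$ leaves the bound on $R^h$ unchanged up to constants. Summing with Eq. (6) and optimising $\eta'$ adds $O(\sqrt{\Lambda S^+D\Delta})$ to the bound on $R^l$. This extra term is dominated by the leading one when $\gamma\le1/S^+$.
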